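\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{microtype}
\usepackage{xcolor}
\usepackage[colorlinks=true,linkcolor=blue!50!black,citecolor=blue!50!black,urlcolor=blue!50!black]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\C}{\mathbb C}

\title[Kim's nineteen vectors, by hand]{Kim's nineteen vectors in $\C^6$ and a proof by hand of their injectivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{42C15, 94A12}


\begin{document}

\begin{abstract}
We give a short proof, with no use of a computer, that the nineteen
Gaussian-integer vectors found by Minwook Kim do phase retrieval in
$\C^6$. The original proof depends on a Gr\"obner basis and on the
Sturm sequence of an eliminant of degree fourteen. We replace both by
one quadratic form in seven variables. It vanishes by the Pl\"ucker
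relations, and subtracting five squares shows that it is positive
definite. All of the arithmetic is printed below.
\end{abstract}

\maketitle

\section{Statement}

Write $\langle\mathbf a,x\rangle=\mathbf a^*x$ for the inner product
on $\C^n$. Vectors $\mathbf a_1,\dots,\mathbf a_m\in\C^n$ \emph{do
phase retrieval} if the equalities
\[
|\langle\mathbf a_j,x\rangle|=|\langle\mathbf a_j,y\rangle|,
\qquad j=1,\dots,m,
\]
hold only when $y$ is a unimodular multiple of $x$. Let $m_\C(n)$ be
the size of the smallest such family. Conca, Edidin, Hering and
Vinzant \cite{CEHV} showed that $4n-4$ generic vectors suffice, and
Vinzant \cite{Vinzant} saved one vector for $n=4$. By Wang and Xu
\cite[Theorem~5.2]{WangXu},
\begin{equation}\label{eq:lower}
m_\C(n)\ge4n-2-2\alpha\qquad(n>4),
\end{equation}
where $\alpha$ counts the ones in the binary expansion of $n-1$; for
$n=6$ this bound is $18$. Kim \cite{Kim} recently saved one vector for
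$n=6$, using exact computer elimination to show that a system of five
quadratic equations has no real solution. We prove Kim's theorem, for
the same vectors, by hand.

\begin{theorem}[Kim]\label{thm:main}
The family $\mathbf a_1,\dots,\mathbf a_{19}\in\C^6$ given in
Table~\textup{\ref{tab:frame}} does phase retrieval. Hence, by
\eqref{eq:lower}, $18\le m_\C(6)\le19$.
\end{theorem}

\begin{table}[h]
{\small
\[
\begin{array}{c|c|c}
&\mathbf a_1,\dots,\mathbf a_{11}&\mathbf a_{12},\dots,\mathbf a_{19}\\
\text{coordinate}&r=-5,-4,\dots,5&s=-5,-4,-3,-2,-1,1,3,4\\ \hline
0&1&9765625\\
1&r&(-2734375-9375000i)\,s\\
2&r^2&(-8234375+5250000i)\,s^2\\
3&r^3&(7345625+6435000i)\,s^3\\
4&r^4&(4120825-8853600i)\,s^4\\
5&r^5&(-9653287-1476984i)\,s^5
\end{array}
\]}
\caption{The rows of \cite[Table~1]{Kim}, in their original order.}
\label{tab:frame}
\end{table}

The first step, from measurements to linear equations in Pl\"ucker
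coordinates, is Kim's; we reprove it in a shorter form that needs no
root-of-unity argument and no choice of chart. Recovery from moduli on
two lines or circles goes back to Jaming \cite{Jaming} and to Bodmann
and Hammen \cite{BH}. The second step rules out real solutions by a
definite combination of Pl\"ucker relations. This device is known in
control theory: see Hao \cite{Hao}, who follows a preprint of Ferudun.
What is new here is that Kim's equations admit such a combination, and
one small enough to check on paper.

\section{Verification}\label{sec:verification}

To two vectors with equal measurements we attach a real $2\times6$
matrix whose minors satisfy nine linear equations with one free
parameter. We then show that these equations force all the minors to
vanish. Every decimal in this note is exact.

\subsection*{Reduction to polynomials}
Put
\[
\zeta=e^{i\theta}=\tfrac{-7+24i}{25},\qquad
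T=\{-5,-4,-3,-2,-1,1,3,4\},\qquad
\sigma_k=\frac{\sin k\theta}{\sin\theta},
\]
and
\[
G(t)=t\prod_{s\in T}(t-s)
=t^9+7t^8-16t^7-182t^6-91t^5+1183t^4+1546t^3-1008t^2-1440t .
\]
Identify $x\in\C^6$ with $\varphi(z)=\sum_{k=0}^5x_kz^k$. Coordinate
$k$ in the last column of Table~\ref{tab:frame} equals
$25^5(\bar\zeta s)^k$, so the nineteen inner products
$\langle\mathbf a_j,x\rangle$ are $\varphi(r)$ for $r=-5,\dots,5$ and
$25^5\varphi(\zeta s)$ for $s\in T$. We denote by $\varphi^\#$ the
polynomial obtained from $\varphi$ by conjugating its coefficients.

\begin{proposition}\label{prop:reduction}
Let $\varphi,\psi$ be nonzero polynomials of degree at most $5$ with
$|\varphi|=|\psi|$ on $\{-5,\dots,5\}\cup\zeta T$. There are
polynomials $p$ and $u=\sum_{j=0}^5u_jz^j$ and a unimodular constant
$\omega$ such that $\varphi=pu$, $\psi=\omega pu^\#$, and
\[
W(t)=\sum_{0\le j<k\le5}\sigma_{k-j}\,q_{jk}\,t^{j+k},
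\qquad q_{jk}=\operatorname{Im}(u_j\bar u_k),
\]
is a real multiple of $G(t)$, possibly zero.
\end{proposition}

\begin{proof}
The polynomials $\varphi\varphi^\#$ and $\psi\psi^\#$ have degree at
most $10$ and agree at $-5,\dots,5$, so they are equal. Write
$\varphi=pu$ and $\psi=pv$ with $u,v$ coprime. Then $uu^\#=vv^\#$, so
$v$ divides $u^\#$ and has the same degree. Thus $v=\omega u^\#$ for a
constant $\omega$, and $uu^\#=vv^\#$ gives $|\omega|=1$.

For real $t$ we now have
\[
|\varphi(\zeta t)|^2-|\psi(\zeta t)|^2
=|p(\zeta t)|^2\sum_{j,k}(u_j\bar u_k-\bar u_ju_k)\,\zeta^{j-k}t^{j+k}
=4\sin\theta\cdot p(\zeta t)\,p^\#(\bar\zeta t)\,W(t).
\]
Suppose $W\ne0$. Since $W(0)=0$ and $\deg W\le2\deg u-1$, the right
side is a nonzero polynomial of degree at most $9$ vanishing on
$T\cup\{0\}$. It is therefore a constant multiple of $G$, and its
roots are real and simple. A root of $p(\zeta t)$, being real, would
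also be a root of $p^\#(\bar\zeta t)$, hence a double root. So $p$ is
constant and $W$ is a real multiple of $G$.
\end{proof}

\subsection*{The computation}
The $q_{jk}$ are the $2\times2$ minors of the real matrix with rows
$(\operatorname{Im}u_j)_j$ and $(\operatorname{Re}u_j)_j$, so they
satisfy the Pl\"ucker relations
\[
P_{jklm}:=q_{jk}q_{lm}-q_{jl}q_{km}+q_{jm}q_{kl}=0,
\qquad j<k<l<m.
\]
Define real numbers $a,b,c,d,e,f,h$ by
\[
(q_{03},q_{04},q_{05},q_{14},q_{15},q_{25})=(10a,10b,10c,10d,e,f),
\qquad W=\frac{h}{100}\,G .
\]
As $2\cos\theta=-0.56$, the recurrence
$\sigma_{k+1}=-0.56\,\sigma_k-\sigma_{k-1}$ gives
\[
(\sigma_1,\dots,\sigma_5)=(1,\ -0.56,\ -0.6864,\ 0.944384,\ 0.15754496).
\]
Comparing the coefficients of $t,t^2,\dots,t^9$ in $W=hG/100$ yields
the other nine minors, one from each coefficient:
\begin{equation}\label{eq:linear}
\begin{aligned}
q_{01}&=-14.4h,&
q_{02}&=18h,&
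q_{12}&=6.864a+15.46h,\\
q_{13}&=16.864b-21.125h,\quad&
q_{23}&=6.864d-1.5754496c-0.91h,\quad&
q_{24}&=1.6864e+3.25h,\\
q_{34}&=0.6864f-0.16h,&
q_{35}&=-0.125h,&
q_{45}&=0.01h.
\end{aligned}
\end{equation}
These substitutions turn each $P_{jklm}$ into a quadratic form in
$a,b,c,d,e,f,h$.

\begin{proposition}\label{prop:definite}
The quadratic form
\[
Q=P_{0123}+1440P_{2345}+2P_{0134}+80P_{1245}+5P_{1234}
+18P_{0145}-25P_{0235}
\]
in the real variables $a,b,c,d,e,f,h$ is positive definite.
\end{proposition}

\begin{proof}
Let
\[
S=(6a-15d+28f)^2+(5a-2d-6f+15h)^2+(18b-9e-28h)^2+(7e+17h)^2+(19c+6h)^2 .
\]
The difference $Q-S$ is expanded in Appendix~\ref{app:form}. Rounding
its square coefficients down, and the absolute values of its mixed
coefficients up, we get
\begin{align*}
Q-S\ge{}&7a^2+13b^2+32c^2+114d^2+4e^2+168f^2+32h^2\\
&-3|af|-2|be|-6|cd|-16|df|
-|h|\bigl(5|a|+8|b|+|c|+15|d|+|e|+18|f|\bigr).
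\end{align*}
Apply $|xy|\le(x^2+y^2)/2$ to the ten mixed terms. Since $S\ge0$,
\[
Q\ge3a^2+8b^2+28.5c^2+95.5d^2+2.5e^2+149.5f^2+8h^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\varphi,\psi$ be the polynomials of two vectors with equal
measurements. If one is zero, the other has eleven roots and is zero
too. Otherwise take $p,u,\omega$ from
Proposition~\ref{prop:reduction}. The Pl\"ucker relations give $Q=0$,
so $a=b=c=d=e=f=h=0$ by Proposition~\ref{prop:definite}, and by
\eqref{eq:linear} every $q_{jk}=\operatorname{Im}(u_j\bar u_k)$
vanishes. The coefficients of $u$ are therefore real multiples of a
single unimodular number $\lambda$. Hence $u^\#=\bar\lambda^2u$ and
$\psi=\omega\bar\lambda^2\varphi$, as required.
\end{proof}

\appendix

\section{The expanded form}\label{app:form}

The seven relations that enter $Q$ are
\begin{align*}
P_{0123}&=-14.4h\,q_{23}-18h\,q_{13}+10a\,q_{12},&
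P_{2345}&=0.01h\,q_{23}+0.125h\,q_{24}+f\,q_{34},\\
P_{0134}&=-14.4h\,q_{34}-100ad+10b\,q_{13},&
P_{1245}&=0.01h\,q_{12}-10df+e\,q_{24},\\
P_{0145}&=-0.144h^2-10be+100cd,&
P_{0235}&=-2.25h^2-10af+10c\,q_{23},\\
P_{1234}&=q_{12}q_{34}-q_{13}q_{24}+10d\,q_{23}.
\end{align*}
Inserting $q_{12},q_{13},q_{23},q_{24},q_{34}$ from \eqref{eq:linear}
gives the first five numerical columns below, whose sum is $Q$. (In
the first of them the terms containing $q_{23}$ cancel.) Each row
lists the coefficients of one monomial. Blank entries are zero, and no
other monomials occur.
{\small
\[
\begin{array}{c|rrrrr|r|r}
&P_{0123}&&&&18P_{0145}&&\\
&{}+1440P_{2345}&2P_{0134}&80P_{1245}&5P_{1234}&{}-25P_{0235}&S&Q-S\\ \hline
a^2&68.64&&&&&61&7.64\\
b^2&&337.28&&&&324&13.28\\
c^2&&&&&393.8624&361&32.8624\\
d^2&&&&343.2&&229&114.2\\
e^2&&&134.912&&&130&4.912\\
f^2&988.416&&&&&820&168.416\\
h^2&965.25&4.608&12.368&330.91325&53.658&1334&32.79725\\ \hline
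ad&&-200&&&&-200&0\\
af&&&&23.557248&250&276&-2.442752\\
be&&&&-142.197248&-180&-324&1.802752\\
cd&&&&-78.77248&84&&5.22752\\
df&&&-800&&&-816&16\\ \hline
ah&154.6&&5.4912&-5.4912&&150&4.6\\
bh&-303.552&-422.5&&-274.04&&-1008&7.908\\
ch&&&&&227.5&228&-0.5\\
dh&&&&-45.5&&-60&14.5\\
eh&303.552&&260&178.126&&742&-0.322\\
fh&-230.4&-19.76832&&53.05872&&-180&-17.1096
\end{array}
\]}

\end{document}
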